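\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{keyquestion}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Enforcing AI Forgetting:\\The Exact Price of Machine Unlearning Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator who orders data to be deleted sees only the model that the AI operator deploys afterwards, and operators can game the standard tests of such models. Lin et al.\ proposed to deter non-compliance with fines, in a game where the operator chooses one number and detection follows a fixed formula. We study the unrestricted game, in which the operator may run any algorithm and the auditor may use any test that charges compliant operators nothing on average. For every Bayesian learning problem, we give an exact formula for the critical fine. Above it, the operator unlearns exactly in every equilibrium. Below it, some operator profits from the deleted data against every audit. The critical fine is also the best constant with which passing all membership tests implies unlearning. When the auditor holds out as many records as are deleted, it equals, up to absolute constants, the largest factor by which the deleted data reduce the error on a yes/no question about the population. For smooth problems with strongly log-concave posteriors, we determine its worst-case dependence on the numbers of deleted and held-out records, with no dependence on the dimension. Finally, when the operator earns from test performance in such a problem, we construct a public audit that cancels the entire value of the deleted data with one held-out record and one black-box query.
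\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}
\IEEEPARstart{P}{rivacy} laws allow users to withdraw their data from the companies that collected them. For an AI operator, honoring such a request means removing the data's influence from a trained model. \textit{Machine unlearning} (MU) supplies algorithms for this task \cite{cao,bourtoule,guo,sekhari}. However, the deleted data are valuable, so the operator has a reason not to run these algorithms.

Checking the deployed model has proved difficult. The usual check is a membership test, which compares the model's behavior on deleted and on unseen records \cite{hayes,sarmasarkar}. A failed test refutes a claim of unlearning, but a passed test does not establish it. Indeed, an operator can pass the standard checks while keeping what he learned \cite{thudi,zhang,park}.

Lin, Ding, Duan, and Huang \cite{lin} suggested an economic remedy: combine an imperfect test with a fine, and study what a rational operator then does. In their game, the operator only selects the certification level $\epsilon$ of a prescribed algorithm. Each inspection is assumed to be independent of the others and to attain the highest power that $\epsilon$ permits. Thus the model takes for granted that non-compliance is detectable, which is what the attacks above dispute. We remove these restrictions and ask two questions.

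\begin{keyquestion}
For which learning problems can fines make an operator forget, if he may run any algorithm?
\end{keyquestion}
\begin{keyquestion}
How large must the fine be, and how does it depend on the volume of deletions and the intensity of inspection?
\end{keyquestion}

\subsection{Challenges}

\textit{(1) The operator can tailor his algorithm to the test.} He may memorize records, disguise them, or treat suspicious queries separately. An audit must remove the profit from all such strategies at once.

\textit{(2) A fact about the population need not reveal its source.} A model may know something that could equally have come from unseen records. No membership test reacts to such knowledge, even if the deleted data supplied it. We must identify when it exists.

\textit{(3) The auditor has few held-out records and a bounded fine.} The natural test statistics are unbounded. Truncating them introduces a bias that the operator could exploit.

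\subsection{Contributions}

Suppose that $k$ records are deleted and the auditor holds $m$ unseen control records. Fines are measured in units of the operator's utility range.

\begin{itemize}
\item \textit{The Exact Price of Compliance.} We give a formula for a number $p_m^*$ that separates enforceable from unenforceable unlearning in every Bayesian learning problem (Theorem~\ref{thm:price}). It is also the best constant in the inequality
\[
\text{distance from exact unlearning}\;\le\;p_m^*\times\text{best membership advantage}.
\]

\item \textit{A Necessary and Sufficient Condition.} Let $\Lambda_k$ be the largest factor by which the deleted records reduce the Bayes error of a yes/no question about the population. We prove that $\Lambda_k/4\le p_m^*\le4(1+k/m)\Lambda_k$ (Theorem~\ref{thm:curve}). Hence, given enough controls, the only obstacle to enforcement is a question that the deleted data nearly settle.

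\item \textit{A Tight Inspection Law.} For smooth problems with posterior curvature $\kappa$, Fisher information at most $K^2$, and scores of norm at most $\sqrt\kappa$, the price is $O\big(k/m+kK/\sqrt{\kappa m}\big)$ for $m\le k$, in every dimension. Neither term can be improved (Theorem~\ref{thm:smooth}).

\item \textit{A One-query Audit.} Consider the Bayesian form of the setting in \cite{lin}, with an $L$-Lipschitz convex loss, regularization $\lambda$, and deleted proportion $\eta$. For any bounded measure of test performance, one control, one query, and a charge of at most $\eta L^2/\lambda$ cancel the value of the deleted data exactly (Theorem~\ref{thm:query}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the game. Section~\ref{sec:eq} derives the price, Section~\ref{sec:reg} evaluates it, and Section~\ref{sec:disclosed} treats public audits. Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

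\section{Related Work}\label{sec:related}

\subsection{Foundations of MU}
Exact methods reproduce the output distribution of retraining \cite{cao,bourtoule}, and certified methods approximate it \cite{guo,sekhari}. The best achievable accuracy is now nearly known for smooth strongly convex losses \cite{regehr}. These guarantees describe an algorithm and apply only if the operator runs it. We study when he will choose to.

\subsection{MU Auditing and Verification Techniques}
Audits use planted backdoors \cite{sommer} or membership inference \cite{hayes}. Sarmasarkar et al.\ \cite{sarmasarkar}, building on one-run privacy auditing \cite{steinke}, randomize which records are included and obtain valid lower bounds on $\epsilon$. Our audits rest on the same kind of randomization. On the negative side, training logs can be forged \cite{thudi}, and behavioral checks can be evaded during training \cite{zhang} or at serving time \cite{park}.

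The closest positive results come from fingerprinting and score attacks \cite{bun,dwork,cai}. For specific estimation problems, they show that every accurate estimator correlates with its sample. Our one-query audit borrows their comparison of scores on seen and unseen records. It yields an exact identity for every bounded performance measure, relative to what the retained data already reveal. We know of no earlier condition that is necessary and sufficient for audits to enforce unlearning.

\subsection{Economic Auditing Frameworks}
The enforcement question and the comparison of disclosed with undisclosed audits come from \cite{lin}. Rahman \cite{rahman} used duality to show that detectable deviations can be deterred by suitable payments. Brown, Smith, and Sun \cite{brown} studied penalties that cancel the value of forbidden information. Their penalties have mean zero under one given probability law, whereas an audit should be fair under every data distribution. The price $p_m^*$ measures the cost of that requirement.

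Our duality step is a form of the flow--cut theorem \cite{gale}, and our formula is an inverse conductance in the spirit of \cite{lawler}. The operators who defeat every audit are close relatives of replicable learners \cite{impagliazzo}.

\section{System Model}\label{sec:model}

We describe the data, the operator (he), the auditor (she), and the game in turn.

\subsection{Framework for MU Compliance Auditing}

Records lie in a standard Borel space $\mathcal Z$. An unknown population $w$ is drawn from a prior, and given $w$ the records are independent with law $P_w$. The operator holds $n$ retained records $R$ and $k$ deleted records $F=(z_1,\dots,z_k)$. We write $N=n+k$ and $\eta=k/N$. The auditor sees $R$, $F$, and $m\ge1$ \textit{controls} $Y=(z_{k+1},\dots,z_{k+m})$ that the operator has never seen. For example, they may have been withheld at random when the data were collected. The number $m$ is our measure of inspection intensity.

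Throughout, we fix $R$ and condition on it. We let $\mu$ be the posterior law of $w$ given $R$, and we assume that $F$ is not almost surely constant. For $S\subseteq\mathcal Z^k$, we write $\PP(S)=\PP(F\in S)$. The \textit{pool} is the unordered collection of the $k+m$ records in $(F,Y)$, and $\G$ is its $\sigma$-field. Given the pool, all orderings are equally likely, whatever $w$ is. All sets and functions below are measurable.

\subsection{AI Operator's Strategic MU Decision}

The operator deploys a model $\theta$ from a finite set $\Theta$, whose size enters none of our bounds. A model includes any logic that intercepts queries according to their content.\footnote{We assume that the audited model is the deployed one. An operator who can recognize the auditor's channel can serve her a different model and defeat any behavioral audit \cite{park}.} His strategy is an arbitrary randomized algorithm $A$, which outputs $\theta$ with probability $A_\theta(F)$.

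\begin{definition}[Unlearning error]
The unlearning error of $A$ is
\[
\delta(A)=\frac12\sum_{\theta}\E\big|A_\theta(F)-\E A_\theta(F)\big|.
\]
We say that $A$ unlearns exactly if $\delta(A)=0$.
\end{definition}

The distribution $(\E A_\theta)_\theta$ is determined by $R$ alone, and $\delta(A)$ is the mean total variation distance from it. Hence $\delta(A)$ is the failure parameter of $(0,\delta)$-certified unlearning, averaged over the deleted data.

The operator's expected utility, given his data, is $u(\theta,F)$. We assume only that, for each $\theta$, its values lie in an interval of length one. This covers test accuracy, revenue from targeting the deleted users, and any cost that depends on $\theta$ alone. Put $\bar u(\theta)=\E u(\theta,F)$. Choosing a maximizer of $\bar u$ is optimal retraining on $R$.

\subsection{Auditor's Compliance Auditing Model}

\begin{definition}[Audit]\label{def:audit}
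An audit with stake $p$ is a charge $T(\theta,F,Y)\in[-p,p]$ that is \emph{neutral}: for every $\theta$ and every pool, the average of $T$ over all orderings of the pool is zero. For a randomized audit, $T$ denotes the mean over the auditor's coins.
\end{definition}

By neutrality, every algorithm that ignores $F$ pays zero on average, on every population, even if the prior is wrong. In particular, the auditor cannot dictate a model or fine an operator merely for performing well.

An audit can be run as a test followed by a fixed fine, as in \cite{lin}. Choose $\alpha\in(0,1/2]$, declare a violation with probability $\alpha(1+T/p)$, fine it by $p/\alpha$, and refund the lump sum $p$. Every compliant operator then faces the false alarm rate $\alpha$, and the refund does not affect incentives.

\subsection{Game Formulation}

\begin{definition}[Unrestricted MU auditing game]
The prior, the utility $u$, the stake $p$, and the number $m$ are fixed and commonly known.
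\begin{itemize}
\item \emph{Strategies:} Simultaneously, the operator chooses an algorithm $A$ and the auditor chooses an audit $T$ with stake $p$.
\item \emph{Payoffs:} The auditor receives $C(A,T)=\sum_\theta\E[A_\theta(F)T(\theta,F,Y)]$. The operator receives $U(A)-C(A,T)$, where $U(A)=\sum_\theta\E[A_\theta(F)u(\theta,F)]$.
\end{itemize}
\end{definition}

Both strategy sets are convex, so they already contain all mixed strategies. An inspection cost or a concern for compliance could be added to the auditor's payoff without changing her best responses. We study Nash equilibria (NE).

\section{Equilibrium Analysis}\label{sec:eq}

We first analyze each player's best response and then identify the critical stake. Appendix~\ref{app:eq} proves the results of this section.

\subsection{Best Response Analysis}

\subsubsection{The Auditor's Optimal Test}
For a bounded function $a(F)$, let $D(a)=\inf_b\E|a-b|$, where $b$ ranges over bounded $\G$-measurable functions. Define
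\[
\Adv(A)=\sum_\theta D(A_\theta).
\]

\begin{proposition}\label{prop:br}
Against any algorithm $A$, the maximum of $C(A,T)$ over audits with stake $p$ is $p\Adv(A)$.
\end{proposition}

Thus $\Adv(A)$ is the advantage of the best membership test, even among tests that know the algorithm and read all of the model's parameters.

\subsubsection{The Operator's Gain from the Deleted Data}
The simplest violation keeps one bit, namely whether $F$ lies in a set $S$. Its visibility is
\[
e(S)=D(\one_S)=\E\min\big\{\PP(S\mid\G),\,1-\PP(S\mid\G)\big\},
\]
the error of guessing the bit from the pool. Its unpredictability from $R$ is $\PP(S)(1-\PP(S))$.

\begin{definition}[Price of compliance]
The price of compliance is
\begin{equation}\label{eq:price}
p_m^*=\sup_{S:\;0<\PP(S)<1}\frac{\PP(S)\,(1-\PP(S))}{e(S)}\in[1/2,\infty].
\end{equation}
\end{definition}

The lower limit holds because $e(S)\le\min\{\PP(S),1-\PP(S)\}$. Although \eqref{eq:price} involves only one-bit violations, it controls all violations.

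\begin{proposition}\label{prop:cancel}
If $p_m^*<\infty$, then for every utility $u$ there is an audit $T^*$ with stake $p_m^*$ such that, for every $\theta$,
\begin{equation}\label{eq:cancel}
\E[T^*(\theta,F,Y)\mid F]=u(\theta,F)-\bar u(\theta)\quad\text{almost surely}.
\end{equation}
\end{proposition}

Under $T^*$, the operator's net payoff from $\theta$ is $\bar u(\theta)$, whatever the deleted records are. He may still read them, but they no longer help him choose a model.

\subsection{Nash Equilibrium}

\begin{theorem}[Exact price of compliance]\label{thm:price}
For every learning problem and all $k,m\ge1$, the following hold.
\begin{itemize}
\item[(i)] If $p>p_m^*$, then for every $\Theta$ and $u$ an NE exists. In every NE, the operator unlearns exactly and deploys a maximizer of $\bar u$.
\item[(ii)] If $p<p_m^*$, then for some utility on two models, one algorithm strictly outperforms every exact unlearning algorithm against every audit.
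\item[(iii)] The number $p_m^*$ is the least constant such that $\delta(A)\le p_m^*\Adv(A)$ for all $\Theta$ and $A$. If $p_m^*=\infty$, no finite constant works.
\end{itemize}
\end{theorem}

The conclusion degrades gradually when retraining is costly or the auditor is imperfect.

\begin{corollary}\label{cor:approx}
Let $p>p_m^*$. If the operator is within $\Delta_1$ of a best response and the auditor is within $\Delta_2$ of one, then
\[
\delta(A)\le\frac{p_m^*(\Delta_1+\Delta_2)}{p-p_m^*}.
\]
The same bound holds if the operator also bears nonnegative computing costs, best responds given those costs, and can retrain optimally at cost $\Delta_1$.
\end{corollary}

\section{Regulatory Implications}\label{sec:reg}

We now express the price through learning curves, evaluate it for smooth problems, and show where enforcement breaks down.

\subsection{Which Problems Are Enforceable?}

A set $B$ of populations defines the question ``is $w\in B$?'' Let $\err_j(B)$ be the least probability of answering it wrongly from $R$ and $j$ further records. In particular, $\err_0(B)=\min\{\mu(B),1-\mu(B)\}$. Define
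\[
\Lambda_j=\sup_{B:\;\err_0(B)>0}\frac{\err_0(B)}{\err_j(B)}\in[1,\infty],
\]
with $\Lambda_j=1$ if there is no such $B$. This quantity makes no reference to audits or utilities.

\begin{theorem}[Learning curves determine the price]\label{thm:curve}
For every learning problem and all $k,m\ge1$,
\begin{equation}\label{eq:curve}
\frac{\Lambda_k}{4}\;\le\;p_m^*\;\le\;4\Big(1+\frac km\Big)\Lambda_k .
\end{equation}
Moreover,
\begin{align}
p_m^*&\ge\sqrt{\frac{k}{6m}}\Big(\Lambda_{\lfloor k/6\rfloor}-\frac98\Big)&&\text{if }k\ge6,\label{eq:sqrt}\\
p_m^*&\ge\frac km&&\text{if }\PP(z_1=z_2)=0.\label{eq:rare}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:curve}. For $m\ge k$, the price lies between $\Lambda_k/4$ and $8\Lambda_k$. Controls beyond the first $k$ therefore save at most a constant factor.

The obstruction persists for stronger auditors. Suppose that she knows $w$, or that the deleted records were watermarked before the operator received them. As long as each fixed model pays zero on average on each population, enforcement for all utilities needs a stake of at least $(\Lambda_k-1)/2$. Here $\Lambda_k$ is computed from the records as delivered. A watermark can lower this bound only by making the data less informative.

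\begin{observation}[Settled Questions]
With enough controls, forgetting is cheap to enforce if and only if the deleted data do not nearly settle any question that the retained data leave open.
\end{observation}

\subsection{Fines versus Inspections in Smooth Problems}

For $m<k$, Theorem~\ref{thm:curve} leaves a range between the factors $\sqrt{k/m}$ and $k/m$. We now close this gap for the following class.

\begin{definition}[Smooth problem]\label{def:smooth}
A problem is $(\kappa,K,L)$-smooth if $w\in\mathbb R^d$ and the following hold.
\begin{itemize}
\item The laws $P_w$ have positive densities $f_w(z)$ that are $C^1$ in $w$. The score $s_w(z)=\nabla_w\ln f_w(z)$ satisfies $\|s_w(z)\|\le L$ and $\E_{z\sim P_w}[s_w(z)s_w(z)^{\top}]\preceq K^2I$.
\item The posterior $\mu$ has a density proportional to $\exp(-V)$, where $V$ is $C^2$ with bounded Hessian and $\nabla^2V\succeq\kappa I$ for some $\kappa>0$.
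\end{itemize}
\end{definition}

\begin{theorem}[Inspection law]\label{thm:smooth}
In every $(\kappa,K,L)$-smooth problem and for $1\le m\le k$,
\begin{equation}\label{eq:smooth}
p_m^*\le\frac{8k}{m}+\frac{86\,\sigma k}{\sqrt{\kappa m}},\qquad\sigma=\max\Big\{K,\frac{L}{\sqrt m}\Big\}.
\end{equation}
Conversely, there is an absolute constant $c>0$ with the following property. For all $\kappa,K>0$, some $(\kappa,K,2K)$-smooth problem has $p_m^*\ge c\big(k/m+Kk/\sqrt{\kappa m}\big)$ whenever $k\ge6$ and $m\le k$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. The first term is the cost of catching an operator who keeps a single person's record. The second is the cost of catching one who keeps an aggregate. We give two applications.

\begin{itemize}
\item \textit{Regularized convex learning.} Let the negative log-likelihood be convex, $L$-Lipschitz, and $C^2$ with bounded Hessian. Take the prior $\mathcal N(0,I/(\lambda N))$, which corresponds to ridge regularization of strength $\lambda$. Then $\kappa=\lambda N$ and $K=L$ are admissible, so
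\[
p_k^*\le8+86L\sqrt{\eta/\lambda}.
\]
This bound involves neither the dimension nor the size of the dataset.

\item \textit{High-dimensional logistic regression.} Let the features have a fixed law with $\|x\|^2\le d$ and $\E[xx^\top]\preceq I$, and take the prior $\mathcal N(0,I/d)$. The problem is $(d,1/2,\sqrt d)$-smooth, so $p_k^*\le94+43\sqrt{k/d}$.
\end{itemize}

\begin{observation}[Two Inspection Regimes]
For worst-case smooth problems with $L=2K$, the price falls like $1/m$ until $m$ is of order $\kappa/K^2$, and like $1/\sqrt m$ from there to $m=k$.
\end{observation}

\subsection{Where Enforcement Breaks Down}

Suppose that some event has $P_w$-probability at least $t+\gamma$ when $w\in B$ and at most $t-\gamma$ otherwise. Hoeffding's inequality gives $\err_k(B)\le\exp(-2k\gamma^2)$. Hence $p_m^*\ge\err_0(B)\exp(2k\gamma^2)/4$ for every $m$. A fact that many deleted records share, and that $R$ leaves uncertain, is thus exponentially expensive to remove.

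For linear regression, ordinary mean squared error locates the breakdown. Let a record be $(x,\langle w,x\rangle+\xi)$, where $x$ has a fixed law and $\xi$ is independent Gaussian noise of known, possibly zero, variance. Let $\mu$ be Gaussian and not a point mass. Define
\[
\Gamma=\sup_{v:\;\Var\langle v,w\rangle>0}\frac{\Var\langle v,w\rangle}{\E\Var(\langle v,w\rangle\mid F)} .
\]

\begin{proposition}\label{prop:reg}
For every feature distribution and noise level, $\sqrt\Gamma\le\Lambda_k\le2\Gamma$.
\end{proposition}

The proof is in Appendix~\ref{app:reg}. For example, take standard Gaussian prior and features, no noise, and $n<d$. The retained data leave $d-n$ directions undetermined. The deleted data reveal a uniformly random subspace of these, of dimension $\min\{k,d-n\}$. If $N<d$, then $\Gamma=(d-n)/(d-N)$, so $p_k^*$ is bounded while $N/d$ stays away from one. If $N\ge d$, then $\Gamma=\infty$, and no stake suffices for any $m$.

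\section{Impact of Auditing Transparency}\label{sec:disclosed}

We next let the auditor publish her rule $T$ before the operator moves. Only the controls and her coins stay secret.

\subsection{Disclosure Does Not Change the Price}

By \eqref{eq:cancel}, the best responses to the published audit $T^*$ are the algorithms that deploy only maximizers of $\bar u$. If the maximizer is unique, exact retraining is the only best response. If there are ties, the operator may use $F$ to break them, but he gains nothing. Conversely, Theorem~\ref{thm:price}(ii) holds against every audit, published or not. So $p_m^*$ is also the least stake at which a public audit makes exact unlearning a best response for every utility.

\subsection{A Public Audit with One Query}

Proposition~\ref{prop:cancel} is not constructive. We now give an explicit audit for the motive studied in \cite{lin}, namely test performance. Let $r(\theta,z)\in[0,1]$ be the reward that model $\theta$ earns on record $z$, such as the indicator of a correct prediction. Let
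\begin{equation}\label{eq:test}
u(\theta,F)=\E[g_\theta(w)\mid F]-\operatorname{cost}(\theta),\qquad g_\theta(w)=\E_{z\sim P_w}r(\theta,z).
\end{equation}
The model need not belong to the family $(P_w)$. In a $(\kappa,K,L)$-smooth problem with one control $y$, the auditor proceeds as follows.

\begin{enumerate}
\item Draw $w_0$ from the posterior given $R$ and the pool.
\item Draw a time $t$ from the exponential distribution with rate $\kappa$. Starting from $w_0$ and $J_0=I$, run
\begin{equation}\label{eq:langevin}
dw_\tau=-\nabla V(w_\tau)\,d\tau+\sqrt2\,dW_\tau,\qquad \dot J_\tau=-\nabla^2V(w_\tau)J_\tau
\end{equation}
until time $t$, where $W$ is a Brownian motion.
\item Draw a synthetic record $z^*\sim P_{w_t}$ and query the model to obtain $r(\theta,z^*)$.
\item Charge
\begin{equation}\label{eq:charge}
\frac{k\exp(\kappa t)}{\kappa}\Big(r(\theta,z^*)-\frac12\Big)\Big\langle J_t^\top s_{w_t}(z^*),\;\frac1k\sum_{i=1}^ks_{w_0}(z_i)-s_{w_0}(y)\Big\rangle .
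\end{equation}
\end{enumerate}

\begin{theorem}[One query suffices]\label{thm:query}
In every $(\kappa,K,L)$-smooth problem, the following hold.
\begin{itemize}
\item[(i)] The procedure is neutral, and its charge never exceeds $kL^2/\kappa$ in absolute value. It satisfies \eqref{eq:cancel} for every $\Theta$ and every utility of the form \eqref{eq:test}.
\item[(ii)] For these utilities, if $m=1$ and $p>kL^2/\kappa$, then the simultaneous game has an NE, and the operator unlearns exactly in every NE.
\end{itemize}
Conversely, there is an absolute constant $c>0$ with the following property. Whenever $0<L^2\le4\kappa$, there are a $(\kappa,L/2,L)$-smooth problem and a utility \eqref{eq:test} for which no audit with one control and stake below $ckL^2/\kappa$ makes exact unlearning a best response.
\end{theorem}

The proof is in Appendix~\ref{app:query}. In regularized convex learning, the stake is $\eta L^2/\lambda$. The auditor does not need the model's parameters, the set $\Theta$, the operator's costs, or his algorithm.

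\begin{observation}[Enforcement without Verification]
A single query can remove the operator's entire accuracy gain from the deleted data, although it cannot establish whether he has used them.
\end{observation}

\section{Conclusion}\label{sec:conclusion}

We have determined when fines enforce machine unlearning against an operator who may run any algorithm. The critical stake has an exact formula, and it also measures how much a passed membership test says about unlearning. It is governed by the largest error reduction that the deleted data achieve on a single question. In smooth problems it obeys a tight, dimension-free law, and one query is enough against an operator who values test performance.

The results have limits. Deterrence assumes a risk-neutral operator, a shared prior, and an auditor who sees the retained data, although fairness to compliant operators needs none of these. The guarantees concern the deployed model and not stored copies. They hold on average or almost surely over the deleted records. The one-query audit assumes exact sampling, and we have not analyzed its discretization. Natural next steps are audits that do without the retained data and efficient audits for general utilities.

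\appendices

\section{Proofs for Section~\ref{sec:eq}}\label{app:eq}

\begin{proof}[Proof of Proposition~\ref{prop:br}]
Fix $\theta$, and write $a=A_\theta$ and $T=T(\theta,\cdot)$. Neutrality gives $\E[bT]=0$ for bounded $\G$-measurable $b$. Hence $\E[aT]=\E[(a-b)T]\le p\,\E|a-b|$, and so $\E[aT]\le pD(a)$.

For equality, let $b$ be the lower median of $a$ over the orderings of each pool. Set $T=p$ where $a>b$ and $T=-p$ where $a<b$. Each of these two sets contains at most half of the orderings. So a common value in $[-p,p]$ on the ties makes the average zero. Then $\E[aT]=p\,\E|a-b|\ge pD(a)$. Sum over $\theta$.
\end{proof}

\begin{lemma}\label{lem:cov}
Suppose $p_m^*<\infty$. If $v(F)$ takes values in an interval of length one and $a(F)$ is bounded, then $|\Cov(v,a)|\le p_m^*D(a)$. In particular, $\frac12\E|a-\E a|\le p_m^*D(a)$.
\end{lemma}

\begin{proof}
For $0<\PP(S)<1$,
\[
|\Cov(v,\one_S)|=\PP(S)(1-\PP(S))\,\big|\E[v\mid S]-\E[v\mid S^c]\big|\le p_m^*e(S),
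\]
and the covariance vanishes for all other $S$. For bounded $\G$-measurable $b$, we have $e(\{a>t\})\le\E|\one_{a>t}-\one_{b>t}|$. Therefore
\[
|\Cov(v,a)|\le\int_{\mathbb R}|\Cov(v,\one_{a>t})|\,dt\le p_m^*\int_{\mathbb R}\E|\one_{a>t}-\one_{b>t}|\,dt=p_m^*\,\E|a-b|.
\]
Take the infimum over $b$. The last claim is the case $v=\one_{a>\E a}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
Fix $\theta$. In $L^1$ of the law of $(F,Y)$, consider the subspace of functions $a(F)-b$, with $a$ bounded and $b$ bounded and $\G$-measurable. By Lemma~\ref{lem:cov}, the map $a-b\mapsto\Cov(u(\theta,F),a)$ is a well-defined linear functional on it, of norm at most $p_m^*$. By the Hahn--Banach theorem and $L^1$--$L^\infty$ duality, there is a function $T^*$ with $|T^*|\le p_m^*$ and
\[
\E[(a-b)T^*]=\Cov(u(\theta,F),a)\quad\text{for all such }a,b.
\]
Taking $b=0$ gives \eqref{eq:cancel}. Taking $a=0$ shows that the average of $T^*$ over orderings vanishes for almost every pool. Setting $T^*=0$ on the remaining pools makes it neutral.
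\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price} and Corollary~\ref{cor:approx}]
(iii) Summing Lemma~\ref{lem:cov} over $\theta$ gives $\delta(A)\le p_m^*\Adv(A)$. The algorithm $A^S$ that outputs $\one_S(F)\in\{0,1\}$ has $\delta(A^S)=2\PP(S)(1-\PP(S))$ and $\Adv(A^S)=2e(S)$. So no smaller constant works.

(ii) Choose $S$ with $\PP(S)(1-\PP(S))>p\,e(S)$, and let $u(1,F)=-u(0,F)=\one_S(F)-\PP(S)$. Every exact unlearning algorithm has utility zero and expected charge zero. Against any audit, $A^S$ earns at least $2\PP(S)(1-\PP(S))-2p\,e(S)>0$.

(i) Let $u^*=\max_\theta\bar u(\theta)$. The audit $T^*$ and a fixed maximizer of $\bar u$ form an NE: the operator best responds by \eqref{eq:cancel}, and every audit earns zero against a fixed model.

For any algorithm, Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:gain}
U(A)=\sum_\theta\bar u(\theta)\,\E A_\theta+\sum_\theta\Cov(u(\theta,F),A_\theta)\le u^*+p_m^*\Adv(A).
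\end{equation}
Retraining earns $u^*$, before computing costs, against every audit. So under either hypothesis of the corollary, $U(A)-C(A,T)\ge u^*-\Delta_1$. By Proposition~\ref{prop:br}, $C(A,T)\ge p\Adv(A)-\Delta_2$. Together with \eqref{eq:gain}, these give $(p-p_m^*)\Adv(A)\le\Delta_1+\Delta_2$, and (iii) yields the corollary. In an NE we have $\Delta_1=\Delta_2=0$, so $\delta(A)=0$. Then $\sum_\theta\bar u(\theta)\E A_\theta\ge u^*$, so only maximizers are deployed.
\end{proof}

\section{Proof of Theorem~\ref{thm:curve}}\label{app:curve}

We use the Hoeffding decomposition of a U-statistic \cite{hoeffding}. Let $g$ be a bounded symmetric function of $\ell$ i.i.d.\ records, and let $U_t$ be its average over all $\ell$-subsets of $t\ge\ell$ such records. Then $U_t-\E g$ is a sum of $\ell$ uncorrelated centered terms, and the $i$th term has variance
\begin{equation}\label{eq:hoeff}
v_i\binom{\ell}{i}\Big/\binom{t}{i}\;\le\;v_i(\ell/t)^i .
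\end{equation}
Here the $v_i\ge0$ do not depend on $t$ and sum to $\Var g$. The first term is $(\ell/t)\sum_{j\le t}g_1(z_j)$, where $g_1(z)=\E[g\mid z_1=z]-\E g$. A non-symmetric $g$ is first averaged over the orderings of its arguments, which does not increase its variance.

Write $\E_w$ and $\Var_w$ for moments given $w$. For a set $S$, put
\[
q(w)=P_w^k(S),\qquad Q=\PP(S\mid\G),\qquad e_w(S)=\E_w\min\{Q,1-Q\}.
\]
Then $e(S)=\E\,e_w(S)$. The variable $Q$ is the U-statistic of $\one_S$ on $k+m$ records, so \eqref{eq:hoeff} gives $\Var_wQ\le\frac{k}{k+m}q(1-q)$. Hence
\begin{equation}\label{eq:local}
e_w(S)\ge\E_w[Q(1-Q)]=q(1-q)-\Var_wQ\ge\frac{m}{k+m}\,q(w)(1-q(w)).
\end{equation}

\textit{Upper bound in \eqref{eq:curve}.} Assume $\Lambda_k<\infty$. Given $S$, let $B=\{q>1/2\}$ and
\[
\varepsilon=\PP\big(\one_S(F)\ne\one_B(w)\big)=\E\min\{q,1-q\}.
\]
Then $\err_k(B)\le\varepsilon$, and \eqref{eq:local} gives $\varepsilon\le2\E[q(1-q)]\le2(1+k/m)e(S)$. Therefore
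\[
\PP(S)(1-\PP(S))\le\err_0(B)+\varepsilon\le(\Lambda_k+1)\varepsilon\le4(1+k/m)\Lambda_k\,e(S).
\]

For the three lower bounds, we may assume $p_m^*<\infty$.

\textit{Lower bound in \eqref{eq:curve}.} Given $B$, let $\one_S$ be its Bayes predictor from $F$, with error $\varepsilon=\err_k(B)$. Since $Q$ is also the conditional probability of $S$ given both the pool and $w$, we have $e(S)\le\varepsilon$. Also, $\min\{\PP(S),1-\PP(S)\}\ge\err_0(B)-\varepsilon$. Thus
\[
\err_0(B)-\varepsilon\le2\PP(S)(1-\PP(S))\le2p_m^*\varepsilon .
\]
It follows that $\Lambda_k\le2p_m^*+1\le4p_m^*$.

The same sets prove the claim about stronger auditors. Let $T_0,T_1\in[-p,p]$ be the charges for models $0$ and $1$, and assume only that each has mean zero given $w$. The algorithm $A^S$ pays $\E[(\one_S-\one_B)(T_1-T_0)]\le2p\varepsilon$. With the utility from Theorem~\ref{thm:price}(ii), it gains at least $\err_0(B)-\varepsilon$. Deterring it for every $B$ requires $p\ge(\Lambda_k-1)/2$.

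\textit{Proof of \eqref{eq:sqrt}.} We stabilize a predictor by averaging over subsamples, as in bagging \cite{soloff}. Let $j=\lfloor k/6\rfloor$ and $\ell=3j\le k/2$. Given $B$, take its Bayes predictor from $j$ records. Let $\varepsilon(w)$ be its error given $w$, and let $\varepsilon=\E\,\varepsilon(w)=\err_j(B)$.

Let $g$ be the majority vote of this predictor on three disjoint blocks. Its error given $w$ is
\[
3\varepsilon(w)^2-2\varepsilon(w)^3\le\min\big\{3\varepsilon(w)^2,\tfrac98\varepsilon(w)\big\}.
\]
In particular, $\Var_wg\le3\varepsilon(w)^2$. Let $a=U_k$ be the U-statistic of $g$ on $F$. Then $\E|a-\one_B|\le\frac98\varepsilon$, so
\[
\E|a-\E a|\ge\E|\one_B-\E a|-\tfrac98\varepsilon\ge\err_0(B)-\tfrac98\varepsilon .
\]
Since $\E_w[a\mid\G]=U_{k+m}$, equation \eqref{eq:hoeff} gives
\[
\E_w(a-U_{k+m})^2=\sum_{i=1}^{\ell}v_i\frac{\binom\ell i}{\binom ki}\left(1-\frac{\binom ki}{\binom{k+m}i}\right)\le\sum_{i=1}^\ell v_i\,2^{-i}\,\frac{im}{k}\le\frac{3m}{2k}\,\varepsilon(w)^2 .
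\]
Here the bracket is the probability that a random $i$-subset of the pool contains a control, which is at most $im/k$. Hence $D(a)\le\sqrt{3m/(2k)}\,\varepsilon$. Lemma~\ref{lem:cov} now gives $\err_0(B)\le\big(\frac98+\sqrt{6m/k}\;p_m^*\big)\varepsilon$ for every $B$, which is \eqref{eq:sqrt}.

\textit{Proof of \eqref{eq:rare}.} Take refining finite partitions of $\mathcal Z$ that separate points. Summed over the cells $E$, the probabilities $\PP(z_1,z_2\in E)$ tend to $\PP(z_1=z_2)=0$, while the probabilities $\PP(z_1\in E)$ sum to one. So for every $\gamma\in(0,1/k)$, some cell has $\tau=\PP(z_1\in E)>0$ and $\PP(z_1,z_2\in E)\le\gamma\tau$. Jensen's inequality gives $\tau^2\le\PP(z_1,z_2\in E)$, so $\tau\le\gamma$.

Let $S$ be the event that $F$ meets $E$. Then $k\tau(1-k\gamma)\le\PP(S)\le k\gamma$. Guessing $S$ by whether the pool meets $E$ errs only if $Y$ meets $E$, so $e(S)\le m\tau$. Thus $p_m^*\ge(k/m)(1-k\gamma)^2$. Let $\gamma\to0$. \qed

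\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

We first build a bounded statistic whose linear part is exactly a prescribed sum.

\begin{lemma}\label{lem:stop}
Let $z_1,\dots,z_m$ be i.i.d., and let $x_j=x(z_j)$ satisfy $\E x_j=0$, $\E x_j^2\le1/m$, and $|x_j|\le1$. Then there is a symmetric function $\Psi(z_1,\dots,z_m)$ with
\[
|\Psi|\le5,\qquad\E\Psi^2\le4/3,\qquad\E[\Psi\mid z_i]=x_i\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $I_j$ indicate that $|x_1+\dots+x_i|<2$ for all $i<j$, and let $\rho_j=\E I_j$. The $\rho_j$ are nonincreasing, and Kolmogorov's maximal inequality gives $\rho_j\ge3/4$. Put $\Psi=\sum_jI_jx_j/\rho_j$.

The partial sums of $I_jx_j$ are at most $3$ in absolute value, and the weights $1/\rho_j$ are nondecreasing in $[1,4/3]$. Summation by parts gives $|\Psi|\le3(4/3+1/3)=5$. The summands are martingale differences, so $\E\Psi^2=\sum_j\E x_j^2/\rho_j\le4/3$.

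Now condition on $z_i$. Terms with $j<i$ are independent of $z_i$ and centered. Terms with $j>i$ have conditional mean zero, because $x_j$ is independent of $(I_j,z_i)$. The $i$th term has conditional mean $x_i$. Finally, averaging $\Psi$ over orderings preserves all three properties.
\end{proof}

Fix $S$ and keep the notation of Appendix~\ref{app:curve}. Since $f_{w'}\le\exp(L\|w-w'\|)f_w$, we may differentiate under the integral. Thus $\E_ws_w=0$, and $q$ is $C^1$ with the bounded gradient
\begin{equation}\label{eq:grad}
\nabla q(w)=\E_w\Big[\one_S(F)\sum_{i\le k}s_w(z_i)\Big].
\end{equation}

\begin{lemma}\label{lem:grad}
If $m\le k$ and $1/4\le q(w)\le3/4$, then $\|\nabla q(w)\|\le17\sigma k\,e_w(S)/\sqrt m$.
\end{lemma}

\begin{proof}
Fix $w$ and a unit vector $v$. By the choice of $\sigma$, Lemma~\ref{lem:stop} applies under $P_w$ to $x(z)=\langle v,s_w(z)\rangle/(\sigma\sqrt m)$. Let $U_k$ be the U-statistic of $\Psi$ on $F$. By \eqref{eq:hoeff},
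\[
U_k=\frac mk\sum_{i\le k}x(z_i)+H,\qquad\E_wH=0,\qquad\E_wH^2\le\frac43\Big(\frac mk\Big)^2 .
\]
The variable $U_k-\Psi(Y)$ is bounded by $10$. It has mean zero given the pool, since both terms average to the U-statistic of $\Psi$ on the pool. Also, $\Psi(Y)$ is centered and independent of $F$ given $w$. Therefore
\[
\E_w[\one_SU_k]=\E_w\big[(\one_S-\one_{Q>1/2})(U_k-\Psi(Y))\big]\le10\,e_w(S).
\]
Since $\Var_w\one_S\le1/4$, the Cauchy--Schwarz inequality gives $|\E_w[\one_SH]|\le m/(\sqrt3\,k)$. With \eqref{eq:grad}, we obtain
\[
\frac{\sqrt m}{\sigma k}\,\langle v,\nabla q(w)\rangle\le10\,e_w(S)+\frac{m}{\sqrt3\,k}.
\]
By \eqref{eq:local}, $e_w(S)\ge3m/(32k)$. So the last term is at most $7e_w(S)$.
\end{proof}

\textit{Upper bound.} By the isoperimetric theorem of Bakry and Ledoux \cite{bakry}, the condition $\nabla^2V\succeq\kappa I$ implies the Cheeger inequality
\[
\sqrt{2\kappa/\pi}\;\E_\mu|\phi-\med\phi|\le\E_\mu\|\nabla\phi\|
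\]
for bounded Lipschitz $\phi$. This is the only property of $\mu$ that we use. Let $\phi$ be $q$ clipped to $[1/4,3/4]$. Replacing $S$ by its complement if necessary, assume $\med\phi\le1/2$. Lemma~\ref{lem:grad} gives
\[
\frac14\,\mu(q\ge3/4)\le\E_\mu|\phi-\med\phi|\le\sqrt{\frac{\pi}{2\kappa}}\cdot\frac{17\sigma k}{\sqrt m}\,e(S).
\]
Where $q<3/4$, we have $q\le4q(1-q)$. Using \eqref{eq:local} and $68\sqrt{\pi/2}<86$, we conclude that
\[
\PP(S)=\E q\le4\E[q(1-q)]+\mu(q\ge3/4)\le\Big(\frac{8k}m+\frac{86\sigma k}{\sqrt{\kappa m}}\Big)e(S).
\]
This proves \eqref{eq:smooth}.

\textit{Lower bound.} Let a record consist of a sign $b\in\{-1,1\}$ and an independent uniform tag in $[0,1]$, with
\begin{equation}\label{eq:example}
P_w(b)=\frac{\exp(Kwb)}{2\cosh(Kw)},\qquad\mu=\mathcal N(0,1/\kappa).
\end{equation}
The score is $K(b-\tanh Kw)$, so the problem is $(\kappa,K,2K)$-smooth. The tags give $p_m^*\ge k/m$ by \eqref{eq:rare}.

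Let $B=\{w>0\}$ and $j=\lfloor k/6\rfloor\ge k/12$. By Chernoff's bound, a majority of $j$ signs errs with probability at most $\cosh(Kw)^{-j}\le(1+jK^2w^2/2)^{-1}$. The density of $\mu$ is at most $\sqrt{\kappa/(2\pi)}$, so integration gives $\err_j(B)\le\sqrt{\pi\kappa/j}/K$. Thus $\Lambda_j\ge K\sqrt{j/(4\pi\kappa)}$. Since $p_m^*\ge\sqrt{k/m}$, inequality \eqref{eq:sqrt} yields
\[
2p_m^*\ge\sqrt{\frac{k}{6m}}\,\Lambda_j\ge\frac{Kk}{\sqrt{288\pi\kappa m}} .
\]
Combining the two lower bounds completes the proof. \qed

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

Choose coordinates on the support of $\mu$ in which $w$ is standard Gaussian. Let $X$ denote the features of $F$, and let $M=I-\Cov(w\mid F)$. This matrix depends only on $X$, satisfies $0\preceq M\preceq I$, and has $\|\E M\|=1-1/\Gamma$.

For a unit vector $v$, let $B=\{\langle v,w\rangle>0\}$ and $\nu=1-v^\top Mv$. Given $X$, the Bayes error is $\arcsin(\sqrt\nu)/\pi\le\sqrt\nu/2$, by Sheppard's formula for the signs of correlated Gaussians. Hence $\err_k(B)\le\sqrt{\E\nu}/2$, while $\err_0(B)=1/2$. Optimizing $v$ gives $\Lambda_k\ge\sqrt\Gamma$.

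For the upper bound, let $w'$ be an independent draw from the posterior given $F$. Given $X$, the vectors $w$ and $w'$ are jointly Gaussian, with identity covariances and cross-covariance $M$. For any $B$, let $h_i$ be the symmetric tensor of degree-$i$ Hermite coefficients of $\one_B$, normalized so that $\sum_{i\ge1}\|h_i\|^2=\Var\one_B$. Mehler's formula \cite[Ch.~4]{janson} states that
\[
\Cov\big(\one_B(w),\one_B(w')\mid X\big)=\sum_{i\ge1}\langle h_i,M^{\otimes i}h_i\rangle .
\]
Since $M^{\otimes i}\preceq M\otimes I^{\otimes(i-1)}$, averaging over $X$ gives $\Var\PP(B\mid F)\le(1-1/\Gamma)\Var\one_B$. Therefore
\[
\err_k(B)\ge\E\Var(\one_B\mid F)\ge\frac{\Var\one_B}{\Gamma}\ge\frac{\err_0(B)}{2\Gamma},
\]
so $\Lambda_k\le2\Gamma$. \qed

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}

We use the Helffer--Sjöstrand covariance representation \cite{helffer} in its semigroup form. Let $V$ be as in Definition~\ref{def:smooth}, and let $g,q$ be bounded $C^1$ functions with bounded gradients. If \eqref{eq:langevin} starts from $w_0\sim\mu$, then
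\begin{equation}\label{eq:hs}
\Cov_\mu(g,q)=\int_0^\infty\E\big\langle J_t^\top\nabla g(w_t),\nabla q(w_0)\big\rangle\,dt .
\end{equation}

(i) Since $\nabla^2V\succeq\kappa I$, Grönwall's inequality gives $\|J_t\|\le\exp(-\kappa t)$. So \eqref{eq:charge} is at most $(k/\kappa)\cdot\frac12\cdot L\cdot2L=kL^2/\kappa$ in absolute value. For fixed $\theta$, Steps 1--3 depend on the records only through $R$ and the pool. The second vector in \eqref{eq:charge} averages to zero over the orderings of the pool. Hence the audit is neutral.

Fix $\theta$. Differentiating under the integral gives
\[
\nabla g_\theta(w)=\E_{z\sim P_w}\big[(r(\theta,z)-\tfrac12)s_w(z)\big].
\]
The factor $\exp(\kappa t)/\kappa$ cancels the density of $t$. So the mean of \eqref{eq:charge} over Steps 2 and 3 is
\[
\Big\langle\zeta(w_0),\;\sum_{i\le k}s_{w_0}(z_i)-k\,s_{w_0}(y)\Big\rangle,\qquad\zeta(w_0)=\int_0^\infty\E\big[J_t^\top\nabla g_\theta(w_t)\mid w_0\big]\,dt .
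\]
By Step 1, $(w_0,F,y)$ has the same law as $(w,F,y)$. Given $(w,F)$, the vector $s_w(y)$ has mean zero. Thus, for every $S$ and with $q(w)=P_w^k(S)$, equations \eqref{eq:grad} and \eqref{eq:hs} give
\[
\E[\one_S(F)\,T]=\E\langle\zeta(w),\nabla q(w)\rangle=\Cov_\mu(g_\theta,q)=\E\big[\one_S(F)\,(u(\theta,F)-\bar u(\theta))\big].
\]
As $S$ is arbitrary, this is \eqref{eq:cancel}.

(ii) An NE exists as in Theorem~\ref{thm:price}(i). By \eqref{eq:cancel} and Proposition~\ref{prop:br}, inequality \eqref{eq:gain} holds with $kL^2/\kappa$ in place of $p_m^*$. The argument following \eqref{eq:gain} then shows that $\Adv(A)=0$ in every NE. Theorem~\ref{thm:smooth} gives $p_1^*<\infty$, so $\delta(A)=0$ by Theorem~\ref{thm:price}(iii).

\textit{Converse.} Use \eqref{eq:example} with $K=L/2$, $\Theta=\{-1,1\}$, $r(\theta,z)=\one_{\theta=b}$, and no costs. Every exact unlearning algorithm earns $1/2$. Let $A$ output the sign of a uniformly random deleted record. Then $U(A)=\frac12+\frac12\E\tanh^2(Kw)$. Since $K^2\le\kappa$, concavity of $\tanh$ on $[0,\infty)$ gives
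\[
\E\tanh^2(Kw)\ge c_0K^2/\kappa,
\]
where $c_0=\E\tanh^2Z$ for a standard Gaussian $Z$.

If the pool contains $j$ signs equal to $\theta$, then $A_\theta(F)$ is $j/k$ or $(j-1)/k$. Hence $D(A_\theta)\le1/(2k)$ and $\Adv(A)\le1/k$. So $A$ strictly outperforms exact unlearning against every audit with stake below $c_0kL^2/(8\kappa)$. \qed

\end{document}
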